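\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf
A Short Proof of the Stability Criterion for the Observer Error of an
In-Domain Actuated Vibrating String
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper considers the energy-based observer for a uniform clamped-free
string that was analysed by Malzer, Rams, Kolar and Sch\"oberl. We give a
short proof that, for every positive gain, the observer-error system is
well-posed, and that it is asymptotically stable if and only if the actuator
profile is orthogonal to no mode of the string. The energy that remains as
time tends to infinity defines a form that solves a homogeneous Lyapunov
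equation, and summing the diagonal of this equation in the Fourier basis
allows the form to be computed. No compactness argument, invariance principle
or spectral stability theorem is needed. Furthermore, the admissible
actuator patches are determined exactly.
\end{abstract}

\section{Introduction}

For a linear system of ordinary differential equations, a non-increasing
positive definite energy together with an observability condition quickly
leads to asymptotic stability. For partial differential equations this step
is harder, because bounded trajectories need not have accumulation points, see
e.g. \cite{Luo1998}. The difficulty already appears when a lossless system is
damped through one collocated input-output pair, which is the situation met
in the energy-based observer design for port-Hamiltonian (pH) systems.

Three routes are commonly used for such systems. The first one establishes
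the precompactness of the trajectories and applies LaSalle's invariance
principle \cite{Luo1998}. The second one, which goes back to
\cite{Slemrod1974,Benchimol1978}, proves weak stability and upgrades it by
means of a compact resolvent, see \cite[Thm. 3.1]{Schmid2019} for a statement.
The third one excludes imaginary eigenvalues, controls the remaining spectrum
by compactness, and invokes the theorem of Arendt, Batty, Lyubich and V\~{u}
\cite{Arendt1988,Lyubich1988} or a related resolvent criterion. This is done
for boundary-damped pH-systems in \cite{Waurick2022}, while decay rates under
quantitative observability conditions can be found in \cite{Chill2019}.
Moreover, in discrete time, \cite{Liaw2022} obtains stability results for
trace-class perturbations of unitary operators from the theory of
characteristic functions. Some of these arguments are brief, but in each of
them the passage to $t\rightarrow\infty$ is delegated to a substantial
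general theorem.

In \cite{Malzer2020}, an observer for an in-domain actuated string was
designed. Malzer, Rams, Kolar and Sch\"oberl \cite{MRKS2020} showed that its
error is governed by a contraction semigroup, and that the error tends to zero
provided no mode of the string has vanishing integral over the actuator. Their
proof takes the first route: it comprises Sobolev estimates for the inverse of
the generator, a compact embedding, the invariance principle, and a
time-averaging argument for a Fourier series.

The purpose of the present paper is to prove this theorem, for all initial
errors of finite energy and all positive gains, by a direct computation. The
criterion itself also follows from the general results above, so the
contribution lies in the proof. Its ingredients are classical. The limit of
$S(t)^{*}S(t)$ for a contraction semigroup $S$ stems from the theory of
Sz.-Nagy and Foia\c{s} \cite{Nagy1970}, see also
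\cite{Veselic2004,Levan2013}, and the associated seminorm is the starting
point of \cite{Lyubich1988}. That a commutator has zero diagonal in an
eigenbasis of one of its factors is familiar from the virial theorem. The step
for which we know no earlier source is to sum the diagonal of the Lyapunov
equation for this limit over the modes of the \emph{undamped} system. This
summation takes the place of both the compactness argument and the general
stability theorem.

Sections \ref{sec:Observer} and \ref{sec:String} recall the observer and its
error system. Afterwards, we establish i) the well-posedness in Subsection
\ref{subsec:Wellposedness} and ii) the stability criterion in Subsection
\ref{subsec:Stability}. Subsection \ref{subsec:Actuator} evaluates the
criterion for a patch actuator. It turns out that the position of the patch
matters as well as its length, which corrects a remark in \cite{MRKS2020}.

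\section{Energy-Based Observer Design\label{sec:Observer}}

Only the following special case of the design in \cite{Malzer2020} is needed.
Let $\mathcal{X}$ be a Hilbert space, with inner product linear in the first
argument, in which $\frac{1}{2}\Vert x\Vert^{2}$ represents the energy. We
consider a lossless plant
\[
\dot{x}=\mathcal{A}_{0}x+bu\,,\qquad\bar{y}=\langle x,b\rangle\,,
\]
where $\mathcal{A}_{0}$ generates a unitary group and $b\in\mathcal{X}$. The
observer with gain $k>0$ is
\[
\dot{\hat{x}}=\mathcal{A}_{0}\hat{x}+bu
+k\,(\bar{y}-\langle\hat{x},b\rangle)\,b\,,
\]
so that the error $\chi=x-\hat{x}$ obeys
\begin{equation}
\dot{\chi}=\mathcal{A}\chi\,,\qquad
\mathcal{A}\chi=\mathcal{A}_{0}\chi-k\langle\chi,b\rangle b\,,
\label{eq:error}
\end{equation}
with $\mathcal{D}(\mathcal{A})=\mathcal{D}(\mathcal{A}_{0})$. Since
$\mathrm{Re}\langle\mathcal{A}_{0}\chi,\chi\rangle=0$, classical solutions of
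(\ref{eq:error}) satisfy the power balance
\begin{equation}
\frac{\mathrm{d}}{\mathrm{d}t}\,\frac{1}{2}\Vert\chi\Vert^{2}
=-k\,|\langle\chi,b\rangle|^{2}\leq0\,.\label{eq:balance}
\end{equation}

\section{Observer Error of the In-Domain Actuated
String\label{sec:String}}

Let $L,\rho,T>0$ be constants. The deflection $w$ of the string on $0<z<L$ is
described by
\begin{gather*}
\rho w_{tt}=Tw_{zz}+g(z)u(t)\,,\\
w(0,t)=0\,,\qquad w_{z}(L,t)=0\,,
\end{gather*}
and $\bar{y}=\int_{0}^{L}g\,p/\rho\,\mathrm{d}z$ is measured, where
$p=\rho w_{t}$. In \cite{MRKS2020}, the profile $g$ is the indicator function
of a patch $[L_{p_{1}},L_{p_{2}}]$. Here, it may be any real function in
$L^{2}(0,L)$. The error $\chi=[\tilde{w},\tilde{p}]^{\top}$ evolves according
to
\begin{equation}
\dot{\tilde{w}}=\frac{\tilde{p}}{\rho}\,,\qquad
\dot{\tilde{p}}=T\tilde{w}_{zz}
-kg\int_{0}^{L}g\,\frac{\tilde{p}}{\rho}\,\mathrm{d}z\,.
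\label{eq:error_string}
\end{equation}
As in \cite{MRKS2020}, the state space is
$\mathcal{X}=H_{C}^{1}(0,L)\times L^{2}(0,L)$, where $H_{C}^{1}$ consists of
the $H^{1}$-functions that vanish at $z=0$. We use the energy norm
\[
\Vert\chi\Vert^{2}=T\Vert\tilde{w}_{z}\Vert_{L^{2}}^{2}
+\frac{1}{\rho}\Vert\tilde{p}\Vert_{L^{2}}^{2}\,,
\]
which is equivalent to the norm of $H^{1}\times L^{2}$ because
$|\tilde{w}(z)|\leq\sqrt{L}\,\Vert\tilde{w}_{z}\Vert_{L^{2}}$. Complex-valued
functions are admitted, and the real solutions are included as a special case.
Then (\ref{eq:error_string}) takes the form (\ref{eq:error}) with
\begin{gather*}
\mathcal{A}_{0}\chi=[\tilde{p}/\rho,\;T\tilde{w}_{zz}]^{\top}\,,\qquad
b=[0,\;g]^{\top}\,,\\
\mathcal{D}(\mathcal{A})=\{\chi\in(H^{2}\cap H_{C}^{1})\times H_{C}^{1}
\;|\;\tilde{w}_{z}(L)=0\}\,.
\end{gather*}
Finally, we set
\[
\vartheta=\sqrt{T/\rho}\,,\qquad
\omega_{n}=\Big(n-\frac{1}{2}\Big)\frac{\pi}{L}\,,\quad n\in\mathbb{Z}\,.
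\]
The hypothesis under which the convergence is proven in
\cite[Sec. IV-B]{MRKS2020} is
\begin{equation}
\int_{0}^{L}g(z)\sin(\omega_{n}z)\,\mathrm{d}z\neq0\quad
\text{for all }n\geq1\,.\label{eq:hypothesis}
\end{equation}

\section{Convergence of the Observer}

We first show that $\mathcal{A}$ generates a contraction semigroup, and then
that all its trajectories tend to zero precisely when (\ref{eq:hypothesis})
holds. Besides the completeness of the Fourier basis, two textbook facts are
used, see \cite{Engel2000}. Both serve only to construct the semigroup.
\begin{itemize}
\item[(F1)] On the $L^{2}$-space of functions with a fixed period, the shifts
$v\mapsto v(\cdot+\vartheta t)$ form a unitary $C_{0}$-group. Its generator is
$\vartheta\partial_{z}$, defined on the periodic functions that are locally in
$H^{1}$.
\item[(F2)] The sum of the generator of a $C_{0}$-semigroup and a bounded
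operator, taken on the domain of the former, generates a $C_{0}$-semigroup.
\end{itemize}

\subsection{Well-posedness of the Error Dynamics\label{subsec:Wellposedness}}

Following d'Alembert's method of reflection, we place the two travelling waves
side by side. That is, we define $v=V\chi$ on $(-L,L)$ by
\[
v(\pm z)=\frac{1}{\sqrt{2}}\Big(\sqrt{T}\,\tilde{w}_{z}(z)
\pm\frac{\tilde{p}(z)}{\sqrt{\rho}}\Big)\,,\quad0<z<L\,.
\]
The map $V:\mathcal{X}\rightarrow L^{2}(-L,L)$ is isometric by the
parallelogram law. It is onto, because the even and the odd part of $v$ can be
prescribed freely through $\tilde{w}_{z}$ and $\tilde{p}$. Moreover, $v$ is in
$H^{1}$ on both halves of the interval if and only if
$\tilde{w}_{z},\tilde{p}\in H^{1}(0,L)$. In that case, continuity of $v$ at
$0$ means $\tilde{p}(0)=0$, and $v(L)=-v(-L)$ means $\tilde{w}_{z}(L)=0$.
Hence,
\[
V\mathcal{D}(\mathcal{A})=\{v\in H^{1}(-L,L)\;|\;v(L)=-v(-L)\}\,,
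\]
and for $\chi\in\mathcal{D}(\mathcal{A})$ we have
\[
(V\mathcal{A}_{0}\chi)(\pm z)=\frac{\vartheta}{\sqrt{2}}
\Big(\frac{\tilde{p}_{z}}{\sqrt{\rho}}\pm\sqrt{T}\,\tilde{w}_{zz}\Big)
=\vartheta v'(\pm z)\,.
\]
The continuation $v(z+2L)=-v(z)$ identifies $L^{2}(-L,L)$ with a closed
shift-invariant subspace of the $4L$-periodic functions, in which
$V\mathcal{D}(\mathcal{A})$ consists of the functions that are locally in
$H^{1}$. Thus, by (F1), $\mathcal{A}_{0}$ generates a unitary group. By (F2),
$\mathcal{A}$ generates a $C_{0}$-semigroup $S(t)$. The balance
(\ref{eq:balance}) gives $\Vert S(t)\chi\Vert\leq\Vert\chi\Vert$ on the dense
set $\mathcal{D}(\mathcal{A})$, and therefore on $\mathcal{X}$. This proves
the first assertion.

\begin{proposition}\label{prop:wellposed}
For all $L,\rho,T,k>0$ and every real $g\in L^{2}(0,L)$, the operator
$\mathcal{A}$ generates a $C_{0}$-semigroup of contractions $S(t)$ on
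$\mathcal{X}$.
\end{proposition}

The map $V$ also provides the modes. For $n\in\mathbb{Z}$, let
\[
e_{n}=\sqrt{\frac{\rho}{L}}\,\sin(\omega_{n}z)
\left[\begin{array}{c}
(i\rho\vartheta\omega_{n})^{-1}\\
1
\end{array}\right]\in\mathcal{D}(\mathcal{A})\,.
\]
The functions $Ve_{n}=-i\exp(i\omega_{n}z)/\sqrt{2L}$ are the usual Fourier
basis of $L^{2}(-L,L)$ multiplied by one fixed function of modulus one.
Consequently, $(e_{n})_{n\in\mathbb{Z}}$ is an orthonormal basis of
$\mathcal{X}$ with $\mathcal{A}_{0}e_{n}=i\vartheta\omega_{n}e_{n}$, and
\begin{equation}
\mathcal{A}e_{n}=i\vartheta\omega_{n}e_{n}-k\beta_{n}b\,,\qquad
b=\sum_{n\in\mathbb{Z}}\beta_{n}e_{n}\,,\label{eq:modes}
\end{equation}
with the real coefficients
\[
\beta_{n}=\langle e_{n},b\rangle
=\frac{1}{\sqrt{\rho L}}\int_{0}^{L}g(z)\sin(\omega_{n}z)\,\mathrm{d}z\,.
\]
Since $\beta_{1-n}=-\beta_{n}$, hypothesis (\ref{eq:hypothesis}) says that
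$\beta_{n}\neq0$ for all $n\in\mathbb{Z}$.

\subsection{Asymptotic Stability of the Error
Dynamics\label{subsec:Stability}}

By Proposition \ref{prop:wellposed}, $\Vert S(t)\chi\Vert^{2}$ is
non-increasing in $t$, and hence converges for every $\chi\in\mathcal{X}$. By
polarisation, the limit
\[
q(\chi,\eta)=\lim_{t\rightarrow\infty}\langle S(t)\chi,S(t)\eta\rangle
\]
exists for all $\chi,\eta\in\mathcal{X}$. It is a Hermitian form, and the
Cauchy--Schwarz inequality yields
\begin{equation}
|q(\chi,\eta)|^{2}\leq q(\chi,\chi)\,q(\eta,\eta)
\leq\Vert\chi\Vert^{2}\Vert\eta\Vert^{2}\,.\label{eq:CS}
\end{equation}
In particular, $q$ is continuous. The semigroup property gives
$q(S(t)\chi,S(t)\eta)=q(\chi,\eta)$ for all $t\geq0$. Differentiating this
identity at $t=0$ for $\chi=e_{n}$ and $\eta=e_{m}$, we obtain the Lyapunov
equation $q(\mathcal{A}e_{n},e_{m})+q(e_{n},\mathcal{A}e_{m})=0$. By
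(\ref{eq:modes}), it reads
\begin{multline}
i\vartheta(\omega_{n}-\omega_{m})\,q(e_{n},e_{m})\\
=k\beta_{n}\,q(b,e_{m})+k\beta_{m}\,q(e_{n},b)\,.\label{eq:Lyapunov}
\end{multline}

First, let $m=n$. The left-hand side vanishes, so that
\[
q(b,\beta_{n}e_{n})+q(\beta_{n}e_{n},b)=0\,.
\]
We sum over $n\in\mathbb{Z}$. As $\sum\beta_{n}e_{n}$ converges to $b$ in norm
and $q$ is continuous, the result is $2q(b,b)=0$. By (\ref{eq:CS}), this
implies $q(b,\eta)=q(\eta,b)=0$ for all $\eta\in\mathcal{X}$.

Second, let $m\neq n$. The right-hand side of (\ref{eq:Lyapunov}) is now known
to be zero and $\omega_{n}\neq\omega_{m}$, so that $q(e_{n},e_{m})=0$.
Expanding $b$ once more, we find
\[
0=q(b,e_{n})=\beta_{n}\,q(e_{n},e_{n})\,.
\]
Thus, $q(e_{n},e_{n})=0$ whenever $\beta_{n}\neq0$. Under
(\ref{eq:hypothesis}), the continuous form $q$ therefore vanishes on all pairs
of basis vectors. Hence $q=0$, i.e. every trajectory tends to zero.

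If instead $\beta_{n}=0$, then (\ref{eq:modes}) gives
$S(t)e_{n}=\exp(i\vartheta\omega_{n}t)e_{n}$ and $q(e_{n},e_{n})=1$. The real
part of this trajectory is a real solution with constant positive energy. All
entries of $q$ are now determined, and we have proven the following result.

\begin{theorem}\label{thm:main}
Let $L,\rho,T,k>0$ and let $g\in L^{2}(0,L)$ be real. For every initial error
$\chi_{0}\in\mathcal{X}$,
\[
\lim_{t\rightarrow\infty}\Vert S(t)\chi_{0}\Vert^{2}
=\sum_{n\in\mathbb{Z}:\;\beta_{n}=0}|\langle\chi_{0},e_{n}\rangle|^{2}\,.
\]
In particular, the contraction semigroup of the observer error is
asymptotically stable, i.e. $\Vert S(t)\chi_{0}\Vert\rightarrow0$ for all
$\chi_{0}\in\mathcal{X}$, if and only if (\ref{eq:hypothesis}) holds.
\end{theorem}

\subsection{Placement of the Actuator\label{subsec:Actuator}}

It remains to evaluate (\ref{eq:hypothesis}) for a patch. With
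$\ell_{\pm}=L_{p_{2}}\pm L_{p_{1}}$, we have
\[
\int_{L_{p_{1}}}^{L_{p_{2}}}\sin(\omega_{n}z)\,\mathrm{d}z
=\frac{2}{\omega_{n}}\sin\frac{\omega_{n}\ell_{+}}{2}\,
\sin\frac{\omega_{n}\ell_{-}}{2}\,.
\]
This vanishes exactly when one of the two numbers $(2n-1)\ell_{\pm}/(4L)$ is
an integer, so Theorem \ref{thm:main} takes the following form.

\begin{corollary}
Let $k>0$ and let $g$ be the indicator function of $[L_{p_{1}},L_{p_{2}}]$,
where $0\leq L_{p_{1}}<L_{p_{2}}\leq L$. The observer error is asymptotically
stable if and only if neither $L_{p_{2}}-L_{p_{1}}$ nor $L_{p_{2}}+L_{p_{1}}$
equals $4jL/(2n-1)$ for any integers $j,n\geq1$.
\end{corollary}

In \cite[Sec. IV-B]{MRKS2020}, it is remarked that (\ref{eq:hypothesis}) is
ensured by choosing the length $L_{p_{2}}-L_{p_{1}}$ different from all
$4L/(2n-1)$. This is not sufficient. The patches $[0.4L,0.6L]$ and
$[0.3L,0.5L]$ both have the length $L/5$, which is not of the form
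$4jL/(2n-1)$. For the first one, $\ell_{+}=L$ and the observer converges. The
second one is centred at a node of the third mode, and
$\tilde{w}=\sin(\omega_{3}z)\cos(\vartheta\omega_{3}t)$ is an observer error
that never decays. Hence, the theorem of \cite{MRKS2020} has to be read with
the hypothesis (\ref{eq:hypothesis}) that its proof assumes, and by Theorem
\ref{thm:main} this hypothesis cannot be weakened.

\section{Conclusion and Outlook}

We have shown that the observer-error system of the uniform clamped-free
string is well-posed for every positive gain, and that it is asymptotically
stable exactly under the modal condition (\ref{eq:hypothesis}). The only fact
about large times that entered the proof is that a non-negative,
non-increasing function has a limit. Moreover, the computation of $q$ used
nothing about the string beyond an orthonormal eigenbasis of $\mathcal{A}_{0}$
with distinct imaginary eigenvalues; neither a gap between the frequencies nor
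their growth played a role. On the other hand, the argument gives no decay
rate, and the summation relies on $b\in\mathcal{X}$. Whether it can be adapted
to pointwise or boundary measurements is left for future work.

\end{document}
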